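# A SHORT PROOF OF TWO CONVERGENCE THEOREMS FOR FAMILIES OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a reflexive Banach space with a weakly sequentially continuous duality mapping, and let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$ with a common fixed point. Consider the iteration $x_n=\lambda_ny+(1-\lambda_n)T_nx_{n-1}$ in $C$, where $0<\lambda_n<1$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Ceng, Cubiotti and Yao proved two theorems on its strong convergence to $Py$, where $P$ is a given sunny nonexpansive retraction onto the relevant fixed point set. The first assumes an asymptotic condition on the mappings and that $Py$ is a common fixed point. The second assumes that the family is $N$-periodic, that its cyclic products fix only the common fixed points, and that $\lambda_n/\lambda_{n+N}\to1$. We give a short self-contained proof of both theorems, which needs neither Opial's condition nor the subdifferential inequality.

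*Mathematics Subject Classification*: 47H09, 47J25.

*Key words and phrases*: Halpern iteration, Common fixed point, Duality mapping, Sunny nonexpansive retraction.

## 1. Introduction

In 1967 Halpern [8] studied, for one mapping in a Hilbert space and $y=0$, the iteration

$$x_n=\lambda_ny+(1-\lambda_n)T_nx_{n-1},\qquad n\ge1. \tag{1}$$

In 1992 Wittmann [17] obtained strong convergence for one mapping when $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\sum|\lambda_n-\lambda_{n+1}|<\infty$. In 1996 Bauschke [1] treated $N$ mappings applied in cyclic order, and in 1997 Shimizu and Takahashi [15] placed the additional hypothesis on the mappings rather than on the parameters. In 2003 O'Hara, Pillay and Xu [12] proved a Hilbert space theorem of each kind. In 2008 Ceng, Cubiotti and Yao [5] carried these two theorems over to the following setting.

**(H)** $X$ is a real reflexive Banach space with a weakly sequentially continuous duality mapping $J=J_\varphi$, and $C\subset X$ is nonempty, closed and convex. The mappings $T_n:C\to C$ are nonexpansive, and $F:=\bigcap_{n\ge1}Fix(T_n)\ne\emptyset$. The parameters $\lambda_n\in(0,1)$ satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$. The sequence $\{x_n\}$ is generated by (1) from $x_0,y\in C$.

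**Theorem 1.1.** [5, Theorem 3.1]. *Assume* (H). *Let $V_1,\dots,V_N:C\to C$ be nonexpansive, and suppose that for every $k$ and every bounded $D\subset C$,*

$$\lim_{n\to\infty}\sup_{x\in D}\|T_nx-V_k(T_nx)\|=0. \tag{2}$$

*If $P$ is a sunny nonexpansive retraction of $C$ onto $\bigcap_kFix(V_k)$, then $\limsup_n\langle y-Py,J(x_n-Py)\rangle\le0$. If also $Py\in F$, then $x_n\to Py$.*

**Theorem 1.2.** [5, Theorem 4.1]. *Assume* (H), *with $T_{n+N}=T_n$ for all $n$ and $\lambda_n/\lambda_{n+N}\to1$. Suppose that $Fix(T_{k+N}\cdots T_{k+1})=F$ for $0\le k<N$. If $P$ is a sunny nonexpansive retraction of $C$ onto $F$, then $x_n\to Py$.*

Closely related Banach space results are due to Jung [9, 10] and to O'Hara, Pillay and Xu [13]. Chancelier [6] gave a unified treatment, with shorter proofs, of several such theorems, including the cyclic one. In [6, 10] the limit is identified through a further convergence theorem, for the implicit path $z_t=ty+(1-t)Sz_t$ or its viscosity version, which also constructs the limit. The proofs in [5] avoid that path, but they rest on four groups of quoted results:

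1. the implication from weak continuity of $J$ to Opial's condition [7], followed by the demiclosedness principle for Opial spaces;
2. the identification of $J$ with the subdifferential of $\Phi(\|\cdot\|)$, where $\Phi(t)=\int_0^t\varphi$;
3. the characterization of sunny nonexpansive retractions by the normalized duality mapping, and the formula relating that mapping to $J_\varphi$;
4. a convergence lemma for recursive inequalities between real numbers.

In this paper we prove Theorems 1.1 and 1.2 without quoting any of these results. Opial's condition, the function $\Phi$, the normalized duality mapping and the implicit path play no part. We use two lemmas instead, each proved in a few lines from the definition of $J$ and each used for two purposes.

Lemma 2.1 locates the weak cluster points of $\{x_n\}$. Applied to the retraction $P$ itself, it also gives the variational inequality. Lemma 2.2 yields both $x_{n+N}-x_n\to0$ and $x_n-Py\to0$. The observation behind it is that the norm needs to be estimated only while it exceeds a fixed $\varepsilon>0$. In that range one may divide by the gauge, and the norm itself satisfies a linear recursion.

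The general plan of locating the weak cluster points and then estimating $x_n-Py$ is that of [1, 12, 17]. Lemma 2.1 is the monotonicity argument of Minty [11], in the form for duality mappings that goes back to Browder [2, 3]. The inequality obtained for $P$ is one half of the characterization due to Bruck [4] and Reich [14]. Pairing an iteration with $J$ is also a familiar device (see [3]), and Lemma 2.2 ends as the usual proof of the scalar lemma does (see [12, 18]). Our contribution is the vector form of Lemma 2.2 and the reduction of both theorems to these two lemmas.

## 2. Preliminaries

We assume (H) from now on. A gauge is a continuous, strictly increasing, unbounded function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. The hypothesis on $J$ means that $J:X\to X^*$ is single-valued, that

$$\langle x,Jx\rangle=\|x\|\,\varphi(\|x\|),\qquad \|Jx\|=\varphi(\|x\|), \tag{3}$$

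and that weak convergence $u_j\rightharpoonup u$ implies $\langle v,Ju_j\rangle\to\langle v,Ju\rangle$ for every $v\in X$. By (3), $J$ is bounded on bounded sets.

A mapping $S$ is nonexpansive if $\|Su-Sv\|\le\|u-v\|$ for all $u,v$, and $Fix(S)$ denotes its set of fixed points. A retraction of $C$ onto $K\subset C$ is a mapping $P:C\to K$ that fixes each point of $K$. It is sunny if $P(Px+t(x-Px))=Px$ whenever $x\in C$, $t\ge0$ and $Px+t(x-Px)\in C$. By a weak cluster point we mean the weak limit of a subsequence.

We take only three textbook facts for granted: weakly convergent sequences are bounded, closed convex sets are weakly closed, and bounded sequences in a reflexive space have weak cluster points.

**Lemma 2.1.** *Let $S:C\to C$ be nonexpansive, and let $u_j\in C$ satisfy $u_j\rightharpoonup p$ and $u_j-Su_j\to0$. Then*

$$\langle z-Sz,J(p-z)\rangle\le0\qquad\text{for all }z\in C, \tag{4}$$

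*and $Sp=p$.*

*Proof.* Since $\|Su_j-Sz\|\le\|u_j-z\|$, (3) gives $\langle Su_j-Sz,J(u_j-z)\rangle\le\langle u_j-z,J(u_j-z)\rangle$. Equivalently,

$$\langle z-Sz,J(u_j-z)\rangle\le\langle u_j-Su_j,J(u_j-z)\rangle .$$

The right side tends to $0$, and (4) follows.

Now $p\in C$. Put $w=(p-Sp)/3$ and $z=p-w\in C$. Then $z-Sz=2w+(Sp-Sz)$ and $\|Sp-Sz\|\le\|w\|$. So (3) and (4) give $0\ge\langle z-Sz,Jw\rangle\ge\|w\|\varphi(\|w\|)$, whence $w=0$. ∎

**Lemma 2.2.** *Let $u_n,e_n\in X$ satisfy*

$$\|u_n-\lambda_ne_n\|\le(1-\lambda_n)\|u_{n-1}\|\quad(n\ge1),\qquad\limsup_{n\to\infty}\langle e_n,Ju_n\rangle\le0 .$$

*Then $u_n\to0$.*

*Proof.* Fix $\varepsilon>0$, and choose $m$ such that $\langle e_n,Ju_n\rangle\le\varepsilon\varphi(\varepsilon)$ for $n>m$. Suppose that $n>m$ and $\|u_n\|>\varepsilon$. Applying $Ju_n$ to $u_n=(u_n-\lambda_ne_n)+\lambda_ne_n$ and dividing by $\varphi(\|u_n\|)>\varphi(\varepsilon)$, we get

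$$\|u_n\|\le(1-\lambda_n)\|u_{n-1}\|+\lambda_n\varepsilon .$$

Thus $d_n:=\max\{\|u_n\|-\varepsilon,0\}$ satisfies $d_n\le(1-\lambda_n)d_{n-1}$. This inequality is trivial when $\|u_n\|\le\varepsilon$, so it holds for all $n>m$. Hence $d_n\le d_m\exp(-\lambda_{m+1}-\dots-\lambda_n)\to0$, and $\limsup_n\|u_n\|\le\varepsilon$. ∎

The next statement is the part common to the two theorems.

**Proposition 2.1.**

(a) *The sequences $\{x_n\}$ and $\{T_nx_{n-1}\}$ are bounded, and $x_n-T_nx_{n-1}\to0$.*

(b) *Let $P$ be a sunny nonexpansive retraction of $C$ onto a set containing all weak cluster points of $\{x_n\}$, and put $q=Py$. Then $\limsup_n\langle y-q,J(x_n-q)\rangle\le0$. If also $q\in F$, then $x_n\to q$.*

*Proof.* (a) Take a closed ball centered at a point of $F$ and containing $x_0$ and $y$. Its intersection with $C$ is convex and invariant under every $T_n$, so it contains both sequences. Therefore $x_n-T_nx_{n-1}=\lambda_n(y-T_nx_{n-1})\to0$.

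(b) Choose a weakly convergent subsequence along which the upper limit is attained, and call its weak limit $p$. Then $Pp=p$, and the upper limit equals $\langle y-q,J(p-q)\rangle$. For $0<t<1$ let $z=q+t(y-q)$. Since $P$ is sunny, $z-Pz=t(y-q)$. So (4), applied to $S=P$ and the constant sequence $p$, gives

$$\langle y-q,J(p-q-t(y-q))\rangle\le0 .$$

Letting $t\to0$ proves the first assertion. If $q\in F$, then

$$(x_n-q)-\lambda_n(y-q)=(1-\lambda_n)(T_nx_{n-1}-T_nq),$$

and Lemma 2.2 applies with $u_n=x_n-q$ and $e_n=y-q$. ∎

## 3. Convergence under a Condition on the Mappings

We prove Theorem 1.1 in a slightly wider form. The auxiliary family may be infinite, and (2) is required only along the iterates.

**Theorem 3.1.** *Assume* (H). *Let $\mathcal V$ be a nonempty family of nonexpansive self-mappings of $C$ such that*

$$T_nx_{n-1}-V(T_nx_{n-1})\to0\qquad\text{for each }V\in\mathcal V. \tag{5}$$

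*If $P$ is a sunny nonexpansive retraction of $C$ onto $\bigcap_{V\in\mathcal V}Fix(V)$, then $\limsup_n\langle y-Py,J(x_n-Py)\rangle\le0$. If also $Py\in F$, then $x_n\to Py$.*

*Proof.* Let $x_{n_j}\rightharpoonup p$. By Proposition 2.1(a), $T_{n_j}x_{n_j-1}\rightharpoonup p$ as well. By (5) and Lemma 2.1, $Vp=p$ for each $V\in\mathcal V$. Now apply Proposition 2.1(b). ∎

Theorem 1.1 follows, because (2) for the bounded set $D=\{x_n:n\ge0\}$ implies (5) for $\mathcal V=\{V_1,\dots,V_N\}$.

## 4. Convergence under a Condition on the Parameters

For a family of period $N$, Bauschke [1] assumed that $\sum|\lambda_n-\lambda_{n+N}|<\infty$. Following [5, 12, 18], we assume instead that

$$\lim_{n\to\infty}\lambda_n/\lambda_{n+N}=1. \tag{6}$$

Write $S_n=T_{n+N}\cdots T_{n+1}$ for $n\ge0$. For a family of period $N$, this nonexpansive mapping depends only on the residue of $n$ modulo $N$. The following result therefore contains Theorem 1.2.

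**Theorem 4.1.** *Assume* (H) *and* (6), *and let $T_{n+N}=T_n$ for all $n$. Then $x_n-S_nx_n\to0$. If moreover $Fix(S_k)=F$ for $0\le k<N$, and $P$ is a sunny nonexpansive retraction of $C$ onto $F$, then $x_n\to Py$.*

*Proof.* **Step 1.** We show that $x_n-S_nx_n\to0$. Put

$$u_n=x_{n+N}-x_n,\qquad e_n=\Big(\frac{\lambda_{n+N}}{\lambda_n}-1\Big)(y-T_{n+N}x_{n+N-1}).$$

By (1) and periodicity,

$$u_n-\lambda_ne_n=(1-\lambda_n)(T_nx_{n+N-1}-T_nx_{n-1}),$$

which has norm at most $(1-\lambda_n)\|u_{n-1}\|$. By (6) and Proposition 2.1(a), $e_n\to0$ and $\{Ju_n\}$ is bounded. Lemma 2.2 gives $u_n\to0$. The triangle inequality, nonexpansiveness and Proposition 2.1(a) now yield

$$\|x_n-S_nx_n\|\le\|u_n\|+\sum_{i=n+1}^{n+N}\|x_i-T_ix_{i-1}\|\to0 .$$

**Step 2.** We show that $x_n\to Py$. Let $x_{n_j}\rightharpoonup p$. After passing to a subsequence, all $n_j$ have the same residue $k$ modulo $N$. Step 1 and Lemma 2.1 then give $p\in Fix(S_k)=F$. Since $Py\in F$, Proposition 2.1(b) completes the proof. ∎

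**Remark 4.1.** As observed by Suzuki [16], it suffices to assume $Fix(S_0)=F$. Indeed, let $0<k<N$ and $S_kp=p$, and put $w=T_N\cdots T_{k+1}p$. Then $T_k\cdots T_1w=p$, so $S_0w=w$. Hence $w\in F$ and $p=w$.
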